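\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Rmm}{\mathbb{R}^{m\times m}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[1]{\langle #1\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}

\title{Convergence of low-rank Parareal:\\ a short proof by comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Carrel, Gander and Vandereycken proved that low-rank Parareal converges linearly and superlinearly, up to a modeling error. Their theorem concerns affine vector fields, under the standard assumptions of dynamical low-rank approximation and a contraction condition involving Lipschitz constants of the rank truncations. We give a short, self-contained proof with the same constants. The error recursion is never solved: after the limiting error is subtracted, each bound is a supersolution, and for the superlinear bound this is Pascal's rule. The argument also covers nonlinear vector fields that satisfy the same standard assumptions, under a possibly stronger contraction condition.
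\end{abstract}

\section{Introduction}\label{sec:introduction}

This note deals with the time-parallel solution of the matrix differential equation
\begin{equation}\label{eq:ode}
  \dot X(t)=F(X(t)),\qquad X(0)=X_0\in\Rmm,\qquad t\in[0,T],
\end{equation}
when $X(t)$ stays close to matrices of small rank. The dynamical low-rank approximation (DLRA) of Koch and Lubich~\cite{KL} evolves such a matrix directly, at a cost that grows with the rank. Carrel, Gander and Vandereycken~\cite{CGV} used DLRA with two different ranks as the coarse and fine solvers of the Parareal algorithm~\cite{LMT}. Their main result consists of one superlinear and two linear error bounds for affine $F$, valid under a contraction condition. The bounds come from a recursion of the form
\begin{equation}\label{eq:model}
  e_{n+1}^{k+1}\le \alpha e_n^k+\beta e_n^{k+1}+\kappa ,
\end{equation}
where $n$ counts time steps, $k$ counts iterations, and the condition is $\alpha+\beta<1$.

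Such recursions have a long history. Inductive estimates for Parareal go back at least to Bal~\cite{Bal}, and Gander and Vandewalle~\cite{GV} obtained linear and superlinear bounds from powers of Toeplitz matrices. Gander and Hairer~\cite{GH} treated the case $\kappa=0$ by generating functions, a method developed further in~\cite{GLRS}. It is also the method used for $\kappa>0$ in~\cite{CGV} and in the analysis of stochastic Parareal~\cite{PTS}. The closest argument to ours that we know of is due to Gander, Ohlberger and Rave~\cite[Lemma~1 and Theorem~1]{GOR}. For affine propagators and $\kappa=0$, they unroll the recursion in $n$, bound the iterated sums by a second induction on $k$, and apply the hockey-stick identity.

Apart from the first linear bound, which follows by taking a maximum over $n$, the estimates in~\cite{CGV} are obtained by solving~\eqref{eq:model} explicitly and then bounding the resulting sums. We show that both steps can be skipped.

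\section{Preliminaries and contributions}

\subsection{The Parareal algorithm}

Let $T=Nh$ and $t_n=nh$. Time indices always lie in $\{0,\dots,N\}$, and a superscript $k\ge0$ on an array is an iteration index. Given a fine propagator $\mathcal F$ and a coarse propagator $\mathcal G$ over a step $h$, Parareal computes
\begin{equation}\label{eq:parareal}
  Y_{n+1}^{k+1}=(\mathcal F-\mathcal G)(Y_n^k)+\mathcal G(Y_n^{k+1}).
\end{equation}
The first term can be evaluated for all $n$ in parallel. As in~\cite{GH}, the constants $\alpha$ and $\beta$ in~\eqref{eq:model} will measure the sensitivity of $\mathcal F-\mathcal G$ and of $\mathcal G$.

\subsection{Dynamical low-rank approximation}

We write $\scal{\cdot,\cdot}$ and $\norm{\cdot}$ for the Frobenius inner product and norm. Let $\M_s$ be the manifold of $m\times m$ matrices of rank $s$, and let $\mathcal P_Y$ be the orthogonal projection onto its tangent space at $Y$. The DLRA of rank $s$ is the equation
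\[
  \dot Y=\mathcal P_Y F(Y),\qquad Y(0)\in\M_s .
\]
Its flow over a step $h$ is denoted by $\psi_s^h$, and that of~\eqref{eq:ode} by $\phi^h$. We fix two ranks $q<r$ and make the assumptions of~\cite{CGV}, which originate in~\cite{KLW}.

\begin{assumption}[DLRA assumptions]\label{ass:dlra}
The field $F$ is Lipschitz continuous, and there are constants $\ell\in\mathbb R$ and $\varepsilon_q,\varepsilon_r\ge0$ such that
\begin{align*}
  \scal{X-Y,F(X)-F(Y)}&\le\ell\norm{X-Y}^2 &&\text{for } X,Y\in\Rmm,\\
  \norm{F(Y)-\mathcal P_YF(Y)}&\le\varepsilon_s &&\text{for } Y\in\M_s,\ s\in\{q,r\}.
\end{align*}
\end{assumption}

The next estimate is classical; see~\cite[Ch.~I.10]{HNW} and~\cite{KLW}. We include its proof for completeness.

\begin{lemma}[Stability and modeling error]\label{lem:flow}
Let Assumption~\ref{ass:dlra} hold and put $\eta=\int_0^h e^{\ell(h-t)}\,dt$. Then
\[
  \norm{\phi^h(X)-\phi^h(Y)}\le e^{\ell h}\norm{X-Y},\qquad
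  \norm{\psi_s^h(Z)-\phi^h(Z)}\le\varepsilon_s\eta
\]
for all $X,Y\in\Rmm$ and all $Z\in\M_s$, $s\in\{q,r\}$, for which $\psi_s^h(Z)$ exists.
\end{lemma}

\begin{proof}
Let $\dot U=F(U)$ and $\dot V=F(V)+R(t)$ with $\norm{R(t)}\le\varepsilon$. The Lipschitz function $w=\norm{U-V}$ satisfies $\dot w\le\ell w+\varepsilon$ almost everywhere: where $w>0$ this follows from $w\dot w=\scal{U-V,F(U)-F(V)-R}$, and at an interior zero $\dot w$ vanishes if it exists. Hence $w(h)\le e^{\ell h}w(0)+\varepsilon\eta$. Take $R=0$ for the first claim and $R=\mathcal P_VF(V)-F(V)$ for the second.
\end{proof}

\subsection{Contributions}

Theorem~\ref{thm:main} recovers Theorems~3.3, 3.5 and~3.6 of~\cite{CGV}, with the same hypotheses and constants. Section~\ref{sec:summary} gives the exact correspondence, including two boundary cases that the original statements leave implicit. The proof has two steps.

First, we view low-rank Parareal as a perturbation of~\eqref{eq:parareal}, so that~\eqref{eq:model} follows by subtracting two identities. This replaces the differential inequality for a combination of four flows in~\cite{CGV}. Second, we remove $\kappa$ by a shift and check that each claimed bound satisfies the reversed recursion. This replaces the generating functions, the Cauchy products and the estimates of binomial sums. In contrast to~\cite{GOR}, no sums over earlier time steps appear. Shifting by a fixed point and comparing with a supersolution are standard devices. Our observation is that the three bounds are themselves supersolutions.

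Section~\ref{sec:summary} also contains two complements that the main proof does not need. One removes the affine assumption at the price of a possibly larger $\alpha$. The other supplies explicit truncation constants when the exact solution has singular value gaps at the ranks $q$ and $r$.

\section{Low-rank Parareal}\label{sec:lrp}

Let $\T_s$ be the truncation of a singular value decomposition to its $s$ leading terms, and let $\T_{r,q}=\T_r-\T_q$.

\begin{definition}[Low-rank Parareal~\cite{CGV}]\label{def:lrp}
Given $Y_0$ and initial guesses $Y_1^0,\dots,Y_N^0$, set $Y_0^k=Y_0$ for all $k$ and
\begin{equation}\label{eq:lrp}
  Y_{n+1}^{k+1}=\psi_r^h\circ\T_r(Y_n^k)+\psi_q^h\circ\T_q(Y_n^{k+1})-\psi_q^h\circ\T_q(Y_n^k).
\end{equation}
\end{definition}

In~\cite{CGV} the initial guesses come from a perturbed coarse sweep; here they may be arbitrary. As in that paper, the iteration is taken to be well defined: the truncations in~\eqref{eq:lrp} have the indicated ranks, and the DLRA solutions exist over a full step.

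\subsection{Convergence analysis}\label{sec:analysis}

Write $X_n=X(t_n)$ and $E_n^k=X_n-Y_n^k$.

\begin{assumption}[Affine vector field]\label{ass:affine}
We have $F(X)=A(X)+B$ for a linear operator $A$ and a matrix $B$.
\end{assumption}

\begin{assumption}[Truncation constants]\label{ass:trunc}
There are $C_q,C_{r,q}\ge0$ such that, for all $n$ and $k$,
\[
  \norm{\T_q(X_n)-\T_q(Y_n^k)}\le C_q\norm{E_n^k},\qquad
  \norm{\T_{r,q}(X_n)-\T_{r,q}(Y_n^k)}\le C_{r,q}\norm{E_n^k}.
\]
\end{assumption}

In~\cite{CGV}, $C_q$ and $C_{r,q}$ are introduced as Lipschitz constants of $\T_q$ and $\T_{r,q}$. Assumption~\ref{ass:trunc} asks for these Lipschitz estimates only at the pairs where they are used. The remaining constants are those of~\cite{CGV}:
\begin{equation}\label{eq:constants}
  \alpha=e^{\ell h}C_{r,q},\quad \beta=e^{\ell h}C_q,\quad \gamma=\max_n\norm{E_n^0},\quad
  \kappa=e^{\ell h}\max_n\norm{X_n-\T_r(X_n)}+(\varepsilon_r+2\varepsilon_q)\eta .
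\end{equation}

\begin{lemma}[Error recursion]\label{lem:recursion}
Under Assumptions~\ref{ass:dlra}--\ref{ass:trunc},
\[
  \norm{E_{n+1}^{k+1}}\le\alpha\norm{E_n^k}+\beta\norm{E_n^{k+1}}+\kappa .
\]
\end{lemma}

\begin{proof}
Put $\mathcal F=\phi^h\circ\T_r$ and $\mathcal G=\phi^h\circ\T_q$. Lemma~\ref{lem:flow}, applied to the three DLRA flows in~\eqref{eq:lrp} and to $X_{n+1}=\phi^h(X_n)$, gives
\begin{align*}
  Y_{n+1}^{k+1}&=(\mathcal F-\mathcal G)(Y_n^k)+\mathcal G(Y_n^{k+1})+D, & \norm{D}&\le(\varepsilon_r+2\varepsilon_q)\eta,\\
  X_{n+1}&=(\mathcal F-\mathcal G)(X_n)+\mathcal G(X_n)+D', & \norm{D'}&\le e^{\ell h}\norm{X_n-\T_r(X_n)}.
\end{align*}
Subtract the two lines. The remainders contribute at most $\kappa$, and the terms with $\mathcal G$ at most $\beta\norm{E_n^{k+1}}$. Since $F$ is affine, so is $\phi^h$. Its linear part $e^{hA}$ has operator norm at most $e^{\ell h}$ by Lemma~\ref{lem:flow}, and $\mathcal F-\mathcal G=e^{hA}\circ\T_{r,q}$. The terms with $\mathcal F-\mathcal G$ therefore contribute at most $\alpha\norm{E_n^k}$.
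\end{proof}

\begin{theorem}[Linear and superlinear convergence]\label{thm:main}
Let Assumptions~\ref{ass:dlra}--\ref{ass:trunc} hold with $\alpha+\beta<1$, and put
\[
  \delta=\max\Big\{\frac{\kappa}{1-\alpha-\beta},\ \norm{X_0-Y_0}\Big\}.
\]
Then $\norm{E_n^k}\le\delta$ for $n\le k$. Moreover, $\norm{E_n^k}\le\gamma B_{n,k}+\delta$ for each of the choices
\begin{align}
  B_{n,k}&=\Big(\frac{\alpha}{1-\beta}\Big)^k, && n\ge0,\ k\ge0, \label{eq:lin1}\\
  B_{n,k}&=\alpha^k(1+\beta)^{n-1}, && n\ge0,\ k\ge0, \label{eq:lin2}\\
  B_{n,k}&=\frac{\alpha^k}{1-\beta}\binom{n-2}{k-1}, && n\ge2,\ k\ge1. \label{eq:super}
\end{align}
\end{theorem}

\begin{proof}
Let $u_n^k=\norm{E_n^k}-\delta$. Since $\kappa\le(1-\alpha-\beta)\delta$, Lemma~\ref{lem:recursion} gives
\[
  u_{n+1}^{k+1}\le\alpha u_n^k+\beta u_n^{k+1},\qquad u_0^k\le0,\qquad u_n^0\le\gamma .
\]
As $\alpha,\beta\ge0$, induction on $n$ shows that $u_n^k\le0$ for $n\le k$. The same induction proves $u_n^k\le\gamma B_{n,k}$ on a quadrant $n\ge n_0$, $k\ge k_0$, provided that this inequality holds on the edges $n=n_0$ and $k=k_0$, and that
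\begin{equation}\label{eq:supersolution}
  B_{n+1,k+1}\ge\alpha B_{n,k}+\beta B_{n,k+1}\qquad\text{on the quadrant.}
\end{equation}

The arrays~\eqref{eq:lin1} and~\eqref{eq:lin2} satisfy~\eqref{eq:supersolution} with equality. Both are non-negative for $n=0$, and both are at least $1$ for $k=0$, $n\ge1$. This proves the two linear bounds.

For the array~\eqref{eq:super}, condition~\eqref{eq:supersolution} follows from Pascal's rule and $\beta\le1$:
\[
  \binom{n-1}{k}=\binom{n-2}{k-1}+\binom{n-2}{k}\ge\binom{n-2}{k-1}+\beta\binom{n-2}{k}.
\]
On the edge $k=1$, the bound is~\eqref{eq:lin1}. On the rest of the edge $n=2$ we have $n\le k$, and so $u_2^k\le0$.
\end{proof}

\subsection{Summary of the convergence bounds}\label{sec:summary}

The proofs in~\cite{CGV} use $E_0^k=0$, that is, $Y_0=X_0$. Then $\delta=\kappa/(1-\alpha-\beta)$, and Theorem~\ref{thm:main} gives the following bounds.
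\begin{center}
\begin{tabular}{lll}
\toprule
$B_{n,k}$ & rate in $k$ & statement in~\cite{CGV}\\
\midrule
$\alpha^k(1-\beta)^{-k}$ & linear & Theorem 3.3\\ \addlinespace
$\alpha^k(1+\beta)^{n-1}$ & linear & Theorem 3.6\\ \addlinespace
$\dfrac{\alpha^k}{1-\beta}\dbinom{n-2}{k-1}=\dfrac{\alpha^k}{(k-1)!}\,\dfrac{\prod_{j=2}^k(n-j)}{1-\beta}$ & superlinear & Theorem 3.5\\
\bottomrule
\end{tabular}
\end{center}
Two boundary cases deserve a comment. First, the term $\norm{X_0-Y_0}$ in $\delta$ cannot be dropped, as one sees from~\eqref{eq:lin1} with $n=0$ and $k\to\infty$. Thus we obtain the original limiting error for every $Y_0$ for which the original bounds can all hold. Second, the product in the last row is negative for $n\in\{0,1\}$ and even $k\ge2$. For $n\in\{0,1\}$ and $k\ge1$ it should be read as zero, which is what the proof in~\cite{CGV} yields. These indices are covered by the case $n\le k$ of Theorem~\ref{thm:main}.

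\begin{remark}[The unsimplified bound]
For $Y_0=X_0$, a fourth bound is given in~\cite[Lemma~3.4]{CGV}, namely the solution of~\eqref{eq:model} with equality. It can be verified in the same way. Put $w_0^0=0$ and $w_n^0=1$ for $n\ge1$. For $k\ge1$, put $w_n^k=\sum_{i=0}^{n-k-1}\binom{i+k-1}{i}\beta^i$, an empty sum being zero. Pascal's rule, or the geometric sum when $k=0$, gives $w_{n+1}^{k+1}=w_n^k+\beta w_n^{k+1}$. Hence
\[
  b_n^k=\gamma\alpha^k w_n^k+\kappa\sum_{j=0}^{k-1}\alpha^j w_{n+1}^{j+1}
\]
satisfies $b_{n+1}^{k+1}=\alpha b_n^k+\beta b_n^{k+1}+\kappa$, with $b_0^k=0$ and with $b_n^0=\gamma$ for $n\ge1$. Induction on $n$ gives $\norm{E_n^k}\le b_n^k$, which is that bound.
\end{remark}

The conclusion of~\cite{CGV} raises the question of whether the affine assumption can be relaxed. Above, it served only to estimate $\mathcal F-\mathcal G$.

\begin{corollary}[Nonlinear vector fields]\label{cor:nonlinear}
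Let Assumption~\ref{ass:dlra} hold. Suppose that $\norm{\T_s(X_n)-\T_s(Y_n^k)}\le C_s\norm{E_n^k}$ for $s\in\{q,r\}$ and all $n,k$, with $C_s\ge0$. Define $\beta,\gamma,\kappa$ by~\eqref{eq:constants} and put $\alpha=e^{\ell h}(C_r+C_q)$. If $\alpha+\beta<1$, the conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
In the proof of Lemma~\ref{lem:recursion}, estimate $\mathcal F(X_n)-\mathcal F(Y_n^k)$ and $\mathcal G(X_n)-\mathcal G(Y_n^k)$ separately by Lemma~\ref{lem:flow}. Nothing else changes.
\end{proof}

Finally, we address the size of the truncation constants. The map $\T_s$ jumps at matrices whose singular values satisfy $\sigma_s=\sigma_{s+1}>0$, so it has no global Lipschitz constant for $1\le s<m$. A first-order estimate in terms of the singular value gap is stated in~\cite[Theorem~3.8]{CGV}. Assumption~\ref{ass:trunc} compares the iterates only with $X_n$, and for this a gap at $X_n$ suffices however large the error is. The argument is Federer's for nearest-point projections~\cite[Theorem~4.8]{Fed}, specialized to matrices.

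\begin{lemma}[Truncation at a gap]\label{lem:gap}
Suppose that $\sigma_s(X)>\sigma_{s+1}(X)$, where $\sigma_{m+1}=0$, and put $\theta=\sigma_{s+1}(X)/\sigma_s(X)$. Then
\[
  \norm{\T_s(X)-\T_s(Y)}\le\frac{2}{1-\theta}\norm{X-Y}\qquad\text{for all } Y\in\Rmm .
\]
\end{lemma}

\begin{proof}
We use the Eckart--Young theorem~\cite{EY}: a truncated singular value decomposition with $s$ terms is a nearest matrix of rank at most $s$. Put $P=\T_s(X)$, $R=X-P$ and $D=\T_s(Y)-P$. Expanding $\norm{Y-P-D}^2\le\norm{Y-P}^2$ gives
\[
  \norm{D}^2\le2\scal{Y-X,D}+2\scal{R,D}.
\]
If $\theta>0$, then $P$ is also an $s$-term truncation of $P+R/\theta$. Hence $\norm{R/\theta}^2\le\norm{R/\theta-D}^2$, that is, $2\scal{R,D}\le\theta\norm{D}^2$. The last inequality also holds for $\theta=0$, since then $R=0$. Therefore $(1-\theta)\norm{D}^2\le2\norm{X-Y}\norm{D}$.
\end{proof}

Suppose that $\sigma_s(X_n)>0$ and $\sigma_{s+1}(X_n)/\sigma_s(X_n)\le\theta_s<1$ for all $n$ and $s\in\{q,r\}$. By Lemma~\ref{lem:gap} we may take $C_s=2/(1-\theta_s)$ and $C_{r,q}=C_r+C_q$. In both Theorem~\ref{thm:main} and Corollary~\ref{cor:nonlinear}, the contraction condition then reads
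\[
  e^{\ell h}\Big(\frac{2}{1-\theta_r}+\frac{4}{1-\theta_q}\Big)<1,
\]
which no longer involves the iterates.

\section{Conclusion and future work}

The convergence bounds for low-rank Parareal follow from a standard perturbation estimate, a shift of the error, and an induction on the time index. The comparison step uses only the recursion~\eqref{eq:model}, its boundary values and $\alpha+\beta<1$, so it applies to any inexact Parareal method with these properties.

Two limitations of the original theorem remain. The DLRA flows are assumed to be computed exactly. Moreover, the limiting error $\delta$ contains the coarse modeling error $\varepsilon_q$, whereas the experiments in~\cite{CGV} reach the accuracy of the fine solver. Removing $\varepsilon_q$ from $\delta$ would require exploiting the cancellation between the two coarse terms in~\eqref{eq:lrp}, which we have not attempted.

\end{document}
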